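\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,times}
\newcommand{\tr}{\textrm{tr}}
\newcommand{\Cov}{\textrm{Cov}}
\newcommand{\dv}{\mathsf{d}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\eps}{\varepsilon}
\newcommand{\head}[1]{\medskip\noindent{\bf #1}}

\title{Bias correction and bias reduction in elliptical models with a cusp}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the bias of the maximum likelihood estimator in the general multivariate elliptical regression model when the error density has a cusp at its centre. The log-likelihood may then be neither concave nor differentiable at its maximum, so the expansion behind the Cox--Snell formula is not available. We prove that the formula still gives the actual bias up to $O(n^{-1-\gamma})$, for some $\gamma>0$, unless the errors are univariate Laplace. The bias-corrected estimator and a Firth-type estimator have bias $O(n^{-1-\gamma})$. We assume an interior point of a compact convex parameter space, location and scale functions that are smooth and uniformly identified, and a generator that is smooth off the centre and satisfies derivative and tail bounds. Every non-Laplace power exponential distribution with finite Fisher information is covered, in every dimension. For univariate Laplace errors we give a model in which the formula fails and a model in which bias reduction fails. We also show that the classical error $O(n^{-2})$ cannot be retained.
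\end{abstract}

\section{Introduction}

In smooth models the bias of the maximum likelihood estimator (MLE) has a leading term of order $n^{-1}$, called the second-order bias. Cox and Snell (1968) derived it by expanding the score equation around the true parameter. It can be estimated and subtracted from the MLE, or removed beforehand by adjusting the score, as proposed by Firth (1993).

Patriota and Lemonte (2009) evaluated this term for multivariate normal models whose mean and covariance share parameters. Melo, Ferrari and Patriota (2015) evaluated it for the general elliptical model of Lemonte and Patriota (2011), assuming a regular likelihood. Their Table 2 lists the required moments for the $q$-variate power exponential density, proportional to $\exp(-|z|^{2\lambda}/2)$. The moments are listed for $\lambda>1/4$ when $q=1$ and for all $\lambda>0$ when $q\ge2$. This is exactly the range $4\lambda+q>2$ in which the Fisher information for location is finite.

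Much of this range is far from regular. Take $q=1$ and $\lambda\neq1/2$. For $\lambda<1$ the third derivative of the log-density is not integrable. For $\lambda<1/2$ every observation is a local maximum of the location likelihood, and the MLE is an observation, at which the score is undefined. For $\lambda\le1/3$ the score has no third moment. The tabulated moments remain finite throughout, and one may ask whether the number they produce is still the bias. In a location model the bias vanishes by symmetry. When location and scale share parameters, that argument is lost.

First-order theory for cusps is classical. Daniels (1961) treated the location family with $1/4<\lambda<1/2$, and Prakasa Rao (1968) treated sharper cusps, for which the rate of convergence changes. See also Ibragimov and Has'minskii (1981) and, for $L_p$ regression, Lai and Lee (2008). The closest work on the bias of nonsmooth estimators concerns quantiles. Lee et al. (2018) used the generalized function heuristic of Phillips (1991). Franguridi et al. (2020) analysed exact quantile and instrumental variable quantile estimators, and found terms of order $n^{-1}$ that the heuristic misses. Chiang and Wu (2026) obtained the leading bias in panel quantile regression from a rank identity and convexity. These arguments use estimating equations built from bounded indicators. We know of no earlier result on the second-order bias for a likelihood with a cusp at which the score is unbounded.

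We show, under conditions (C1)--(C3) below, that the formula is correct on the whole tabulated range except at the single point $q=1$, $\lambda=1/2$. The same holds for a general class of generators, in which the univariate Laplace distribution is again the only exception. Thus the formula survives cusps much sharper than the Laplace one, at which it can fail.

Section 2 defines the bias formula and the adjusted estimators without using second derivatives of the likelihood. Section 3 gives the model and the results, Section 4 treats three special models, and Section 5 concludes. All proofs are in the Appendix.

\section{Bias correction and bias reduction}

Let $\ell(\theta)$ be the log-likelihood of independent observations $Y_1,\ldots,Y_n$, where $\theta\in\Theta\subset\mathbb R^p$ and $Y_i$ is symmetric about $\mu_i$. Let $u_{ir}$ be the score of $Y_i$ for $\theta_r$. The information matrix $K(\theta)$ has entries $\kappa_{r,s}=\sum_iE(u_{ir}u_{is})$, and its inverse has entries $\kappa^{r,s}$. Put
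\[
\kappa_{rs}^{(t)}=-\frac{\partial\kappa_{r,s}}{\partial\theta_t},\qquad \kappa_{r,s,t}=\sum_iE(u_{ir}u_{is}u_{it}).
\]
In the last expectation the integrand is first averaged over the points $Y_i$ and $2\mu_i-Y_i$. This changes nothing when the expectation exists, and it gives a finite value under our conditions. Define the vector $B(\theta)$ by
\begin{equation}\label{B}
B_j(\theta)=\frac14\sum_{r,s,t}\kappa^{j,r}\kappa^{s,t}\bigl(\kappa_{rs}^{(t)}+\kappa_{rt}^{(s)}-\kappa_{st}^{(r)}-\kappa_{r,s,t}\bigr).
\end{equation}
In regular models this is the Cox--Snell bias. It is the expression that Melo et al. (2015, Appendix) evaluate in matrix form.

Let $\widehat\theta$ maximize $\ell$ over $\Theta$. The bias-corrected estimator is $\widehat\theta_{BC}=\widehat\theta-B(\widehat\theta)$. Since the score may be undefined at the estimate, we define the bias-reduced estimator by
\begin{equation}\label{BR}
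\widehat\theta_{BR}\in\arg\max_{\vartheta\in\Theta}\bigl\{\ell(\vartheta)-\vartheta^\top K(\check\theta)B(\check\theta)\bigr\},
\qquad \check\theta\in\{\widehat\theta,\widehat\theta_{BR}\}.
\end{equation}
The choice $\check\theta=\widehat\theta$ is always available. With $\check\theta=\widehat\theta_{BR}$, an interior solution at which $\ell$ is differentiable solves Firth's equation $\nabla\ell=KB$. All maximizers are global and measurably selected.

\section{Model and main results}

The vector $Y_i$ has dimension $q_i$ and density
\[
|\Sigma_i|^{-1/2}\,g\bigl((y-\mu_i)^\top\Sigma_i^{-1}(y-\mu_i)\bigr),\qquad \mu_i=\mu_i(\theta),\quad\Sigma_i=\Sigma_i(\theta).
\]
The $q_i$ are bounded. The generator $g$ is known, positive and continuous, and it depends on $i$ only through $q_i$. Put $f(z)=g(|z|^2)$ and $\rho(z)=\log\{f(0)/f(z)\}$. An observation is \emph{univariate Laplace} if $q_i=1$ and $\rho(z)$ is proportional to $|z|$. We assume the following.

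\begin{itemize}
\item[(C1)] $\Theta$ is compact and convex. The functions $\mu_i$ and $\Sigma_i$ are $C^\infty$ near $\Theta$. On $\Theta$, these functions, $\Sigma_i^{-1}$, and their derivatives of each order are bounded uniformly in $i$ and $n$.
\item[(C2)] For some $c>0$, all large $n$ and all $\theta,\theta'\in\Theta$,
\[
\sum_i\bigl\{|\mu_i(\theta)-\mu_i(\theta')|^2+|\Sigma_i(\theta)-\Sigma_i(\theta')|^2\bigr\}\ge cn|\theta-\theta'|^2.
\]
\item[(C3)] $\rho$ is $C^\infty$ off the origin. There are $a>0$ and $a'\ge0$ such that the function $\omega(z)=1+|z|^{a'}+\log(1+|z|)$ has all moments under $f$, and
\[
|z|^k|\nabla^k\rho(z)|\le C_k\min(1,|z|)^a\,\omega(z),\qquad z\ne0,\quad k=0,1,2,\ldots
\]
If dimension one occurs among the $q_i$, then $a>1/2$.
\end{itemize}

Condition (C3) holds for the normal, Student $t$ and Cauchy distributions. It holds for the power exponential distribution, with $a=a'=2\lambda$, whenever the information is finite. Neither convexity nor unimodality is required.

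\head{Theorem 3.1.} Assume (C1)--(C3), and that no observation is univariate Laplace. Let $\pi=\pi_n$ be a nonrandom $C^\infty$ function on $\Theta$ whose derivatives of each order $k\ge0$ are bounded uniformly in $n$. Let $\widehat\theta_\pi$ maximize $\ell+\pi$ over $\Theta$. There is $\gamma>0$ such that
\begin{equation}\label{main}
E_\theta(\widehat\theta_\pi)-\theta=B(\theta)+K(\theta)^{-1}\nabla\pi(\theta)+O(n^{-1-\gamma}),
\end{equation}
uniformly for $\theta$ in compact subsets of the interior of $\Theta$. The error depends on $\pi$ only through the bounds on its derivatives.

\head{Proof:} See the Appendix.

\head{Corollary 3.1.} Under the same conditions, and with the same uniformity, $\widehat\theta_{BC}$ and $\widehat\theta_{BR}$ have bias $O(n^{-1-\gamma})$ for some $\gamma>0$.

\head{Proof:} See the Appendix.

\medskip
The left side of (\ref{main}) is the expectation of the estimator itself, rather than of a truncated stochastic expansion. The proof works with the maximum \emph{value} of $\ell$, which is stable under small uniform perturbations. If we move the observations that lie away from the cusp, the derivative of the maximum value is, to first order, linear in $\widehat\theta$. Integration by parts therefore expresses the bias through a covariance with the maximum value. The rough part of the likelihood drops out of this covariance by an approximate reflection symmetry.

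The first step needs the score to respond when those observations move. The Laplace location score is the sign of the residual, and it does not respond. The next result shows that this exception is real.

\head{Theorem 3.2.} Let the $\eps_i$ be independent with density $e^{-|z|}/2$. Both models below satisfy (C1)--(C3).
\begin{itemize}
\item[(i)] Let $Y_1=e^\theta\eps_1$ and $Y_i=\theta+\eps_i$ for $i\ge2$, with $\Theta=[-1,1]$. Then $B=-1/(2n^2)$. However, at $\theta=0$,
\[
nE(\widehat\theta)\to\frac1{\sinh1}-1\approx-0.149\ \ (n\mbox{ odd}),\qquad
nE(\widehat\theta)\to\frac2{e^2-1}\approx0.313\ \ (n\mbox{ even}),
\]
and $\widehat\theta_{BC}$ has the same limits.
\item[(ii)] Let $Y_i=\log\theta+\eps_i$, with $\Theta=[3/4,5/4]$. Then $B=\theta/(2n)$, and at $\theta=1$ the bias of $\widehat\theta_{BR}$ is $(-1)^{n+1}/(2n)+o(n^{-1})$.
\end{itemize}

\head{Proof:} See the Appendix.

\medskip
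Hence, among the generators in a fixed dimension that satisfy (C3), the expansion (\ref{main}) holds for all models satisfying (C1)--(C2) if and only if the generator is not univariate Laplace. The cusp does leave a trace in the error term.

\head{Theorem 3.3.} Let $Y_i=\log\theta+\eps_i$, with univariate power exponential errors and $1/4<\lambda<1/2$. Let $\Theta=[e^{-C},e^C]$ with $C$ large. There are a version of the MLE and $c>0$ such that, at $\theta=1$ and for large $n$,
\[
E(\widehat\theta)-1-B(1)\ge cn^{-4\lambda}.
\]

\head{Proof:} See the Appendix.

\medskip
So the error in (\ref{main}) need not be $O(n^{-2})$, and $\gamma$ must tend to zero as $\lambda$ decreases to $1/4$.

\section{Special models}

In this section the errors are power exponential with known shape $\lambda$.

\subsection{Heteroscedastic nonlinear models}

Let $Y_i=m(x_i,\theta)+\sigma(x_i,\theta)\eps_i$, where $m$ and $\sigma>0$ are smooth and the $x_i$ lie in a compact set. For compact convex $\Theta$, condition (C1) holds. If the design satisfies (C2), Theorem 3.1 applies for all $\lambda>1/4$ other than $1/2$. This includes the value $\lambda=0.8$ used in the univariate simulations of Melo et al. (2015), at which the third derivative of the log-density is already non-integrable.

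\subsection{Known coefficient of variation}

Let $Y_i=\theta(1+c\eps_i)$, with $c>0$ known and $\Theta$ a compact interval in $(0,\infty)$. The score is $\{\rho'(\eps)/c+\eps\rho'(\eps)-1\}/\theta$, and $|\eps|^{2\lambda}/2$ is gamma distributed with shape $1/(2\lambda)$. Put
\[
J=\frac{4\lambda^2\,\Gamma(2-\frac1{2\lambda})}{c^2\,2^{1/\lambda}\,\Gamma(\frac1{2\lambda})}.
\]
Then $K=n(J+2\lambda)/\theta^2$ and $\kappa_{1,1,1}=n\{6J(2\lambda-1)+8\lambda^2\}/\theta^3$. For $\lambda>1/4$, $\lambda\ne1/2$, and interior $\theta$,
\[
E(\widehat\theta)-\theta=\frac{\theta\{(2-3\lambda)J+\lambda(1-2\lambda)\}}{n(J+2\lambda)^2}+O(n^{-1-\gamma}).
\]

\subsection{Errors-in-variables model}

In the structural model with one response and one covariate, $Y_i$ is bivariate, with
\[
\mu_i=\begin{pmatrix}\beta_0+\beta_1\mu_x\\ \mu_x\end{pmatrix},\qquad
\Sigma_i=\begin{pmatrix}\beta_1^2\sigma_x^2+\sigma_q^2+\tau_{1i}&\beta_1\sigma_x^2\\ \beta_1\sigma_x^2&\sigma_x^2+\tau_{2i}\end{pmatrix}.
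\]
Let the known $\tau_{1i},\tau_{2i}\ge0$ be bounded, and let $\Theta$ be compact and convex with $\sigma_x^2,\sigma_q^2>0$. The five parameters are Lipschitz functions of $(\mu_i,\Sigma_i)$, so (C2) holds. Theorem 3.1 applies for every $\lambda>0$, including $\lambda=1/2$.

\section{Concluding remarks}

Under (C1)--(C3), the bias formula derived for smooth elliptical models can be used unchanged in the presence of a cusp, except for univariate Laplace errors. We have not tried to optimize $\gamma$, and the results are asymptotic. We treat the generator as known and the parameter space as compact. Theorem 3.2 shows that the conclusions fail in some Laplace models. It does not determine the Laplace designs in which they hold.

\section*{Appendix}

\subsection*{Notation}

Translate the parameter so that its true value is $0$. Let $q_*=1$ if dimension one occurs, and $q_*=2$ otherwise. Decreasing $a$, assume that $\beta=2a+q_*-2$ lies in $(0,1)$; in particular $a<1$. Put
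\[
\delta=n^{-1/2},\qquad\tau=\delta^{2/q_*},\qquad b=n^\eta,\qquad\zeta=\delta b^2,
\]
where $\eta>0$ is small. Then $n\tau^{q_*}=1$ and $\delta\tau^{a-1}\le\delta^{\beta/2}$. If $\eps$ has density $f$, then $E(|\eps|^{2a-2};|\eps|\le x)\le Cx^\beta$ for $x\le1$.

The local parameter $h=\theta/\delta$ ranges over $|h|\le b$. We write $V=O_*(x_n)$ if, for every $k$, the $L^k$ norm of $\sup_h|V|$ is at most $C_{k,\eta}b^Cx_n$. We write $V=o_*(x_n)$ if $V=O_*(\delta^cx_n)$ for some $c>0$. The exponents $C$ and $c$ do not depend on $k$ or $\eta$, and $\eta$ is fixed at the end. An event is \emph{negligible} if its probability is $O(n^{-k})$ for every $k$.

Let $\eps_i=\Sigma_i(0)^{-1/2}\{Y_i-\mu_i(0)\}$ and
\[
z_i(\theta)=\Sigma_i(\theta)^{-1/2}\{Y_i-\mu_i(\theta)\}=A_i(\theta)\eps_i-m_i(\theta),\qquad y_i(\theta)=\eps_i-d_i\theta,
\]
where $A_i(0)=I$, $m_i(0)=0$, and $d_i$ is the Jacobian of $m_i$ at $0$. Up to a constant, $\ell=\sum_i\ell_i$ with $\ell_i=\log\det A_i-\rho(z_i)$. Additional subscripts $r,s,t$ denote derivatives in $\theta$, taken at $0$ unless stated otherwise.

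Fix a smooth radial function $\chi$ that equals $0$ on $|z|\le1$ and $1$ on $|z|\ge2$. Put $\tilde\rho(z)=\rho(z)\chi(z/\tau)$. A tilde on any other quantity means that $\rho$ is replaced by $\tilde\rho$. Expectations are always taken under the original model.

For a vector field $v$, put $\dv v=v\cdot\nabla\rho-\mathrm{div}\,v$. Integration by parts gives the identity of Stein (1981), here for the density $f$:
\begin{equation}\label{stein}
E(\phi\,\dv v)=E(v\cdot\nabla\phi).
\end{equation}
We use it for smooth $v$ of at most linear growth, and for continuous $\phi$ that are locally Lipschitz near the support of $v$, except possibly at the origin. The scores lie in the finite-dimensional space $\mathcal S=\{\dv v:v\mbox{ affine}\}$. Indeed $u_{ir}=o_{ir}+e_{ir}$, where $o_{ir}=\dv(d_{ir})$ is odd and $e_{ir}=\dv(-A_{ir}z)$ is even. The even part is bounded by $C\omega$.

We use two consequences of Rosenthal's inequality.
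\begin{itemize}
\item[(R1)] Put $\omega_\tau(z)=\omega(z)+(|z|+\tau)^{a-1}$. If $|w_i|\le C\omega_\tau$, call $\delta\sum_i\{w_i(\eps_i)-Ew_i\}$ a \emph{standard sum}. Standard sums have bounded moments of all orders. Their joint fourth cumulants are $O(\delta^2\tau^{2a-2})=o_*(1)$.
\item[(R2)] Let $x_n$ be a power of $\delta$, and let $w_i(h,\eps_i)$ be H\"older in $h$ with constant $n^C\omega(\eps_i)$. Suppose that $|w_i|\le Cb^Cx_n\omega(\eps_i)$ and $\sum_iEw_i^2\le Cb^Cx_n^2$. Then $\sum_i(w_i-Ew_i)=O_*(x_n)$. To see this, use a net of $n^{C'}$ points and moments of order $k>(C'+1)/\eta$.
\end{itemize}
We also use the envelope theorem. A maximum over $h$ of functions that are $C^1$ in other variables, jointly continuously in $h$, is locally Lipschitz. Wherever it is differentiable, its derivative is that of the function at any maximizer.

\subsection*{Preliminary lemmas}

The first four lemmas also hold for Laplace errors.

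\head{Lemma A.1.} We have $K(\theta)\ge cnI$ on $\Theta$. Outside a negligible event, every maximizer of $\ell+\pi$, for every $\pi$ with $|\pi|\le C$, satisfies $|\theta|\le\delta b$.

\head{Proof:} The map from $(\mu,\Sigma)$ to the square root of the density is injective and continuously differentiable into $L^2$. Its derivative is also injective. Indeed, suppose that $d\cdot\nabla\rho+\tr A-Az\cdot\nabla\rho=0$ with $A$ symmetric. Parity gives $d=0$. Letting $z\to0$ gives $\tr A=0$, and then $z^\top Az=0$ on a sphere, so $A=0$.

By compactness, the Hellinger distance dominates a multiple of the distance between the pairs $(\mu,\Sigma)$. With (C2), this gives the bound on $K$, and also
\[
E\exp[\{\ell(\theta)-\ell(0)\}/2]\le\exp(-cn|\theta|^2).
\]
Moreover $|\ell(\theta)-\ell(\theta')|\le C|\theta-\theta'|^a\sum_i\omega(\eps_i)$, and the sum is at most $Cn$ outside a negligible event. Markov's inequality on a net of mesh $n^{-1/a}$ in $\{|\theta|>\delta b\}$ bounds the remaining probability by $n^C\exp(-cb^2)$. \hfill$\square$

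\medskip
Formula (\ref{main}) is equivariant under linear changes of parameter. Until the end of the proof of Theorem 3.1 we therefore assume that $K(0)=nI$.

Say that a smooth function $\phi$ has \emph{type} $j\in\{0,1\}$ if, for every $k\ge0$,
\[
|\nabla^k\phi(z)|\le C_k(|z|+\tau)^{a-1+j-k}\ \ (|z|\le1),\qquad|\nabla^k\phi(z)|\le C_k\omega(z)|z|^{-k}\ \ (|z|\ge1).
\]
Thus $\tilde\rho$ and $z_k\partial_l\tilde\rho$ have type 1, and $\partial_l\tilde\rho$ has type 0. A \emph{family of type} $J\in\{1,2\}$ is a finite sum, or an average, of functions
\[
\alpha(\theta)\,\phi\bigl(A(\theta)\eps-m(\theta)\bigr).
\]
Here $\phi$ has type $j$, $\alpha(\theta)=O(|\theta|^{J-j})$, $A(0)=I$, $m(0)=0$, and $\alpha,A,m$ have bounded derivatives near $0$. Let $T_kF$ be the Taylor polynomial of $F$ of degree $k$ at $\theta=0$.

\head{Lemma A.2.} If the $F_i$ are families of type $J$ in $\eps_i$, with uniform constants, then
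\[
\sum_iF_i(\delta h)=\sum_i\bigl\{T_JF_i+E(T_{J+1}F_i-T_JF_i)\bigr\}(\delta h)+o_*(\delta^{J-1}).
\]
The derivatives of $F_i$ at $0$ of order at most $J$ are bounded by $C\omega_\tau(\eps_i)$. Those of order $J+1$ have bounded means.

\head{Proof:} Let $|\theta|\le\delta b$, and let $\lesssim$ hide constants and powers of $b$. First take $F(\theta)=\phi(z(\theta))$, where $z(\theta)=A(\theta)\eps-m(\theta)$ and $\phi$ has type $j$. We claim that
\begin{equation}\label{three}
\begin{gathered}
\|F-T_jF\|_2\lesssim\delta^{j+\beta/2},\qquad|F-T_jF|\lesssim\delta^j\tau^{a-1}\omega(\eps),\\
|E(F-T_{j+1}F)|\lesssim\delta^{j+1+\beta/2}.
\end{gathered}
\end{equation}
For $j=0$ the second bound is immediate. For the first, note that $|z(\theta)-\eps|\le C\delta b(1+|\eps|)$. The region $|\eps|\le\zeta$ contributes at most $C\zeta^\beta$ to the squared norm. On $\zeta<|\eps|\le1$ the difference is at most $C\delta b|\eps|^{a-2}$, which contributes $C\delta^2b^2\zeta^{\beta-2}$. On $|\eps|>1$ it is at most $C\delta b\,\omega(\eps)$.

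For $j=1$, each $\partial_rF$ is a combination, with smooth coefficients, of functions of type 0 evaluated at $z(\theta)$. The first two bounds follow by integrating the case $j=0$ along the segment from $0$ to $\theta$.

For the third bound, (\ref{stein}) gives
\[
\partial_rEF(\theta)=E\{F(\theta)s_r(\theta)\},\qquad s_r(\theta)=\dv\{A(\theta)^{-1}\partial_rz(\theta)\}.
\]
The function $s_r$ is a smooth map into $\mathcal S\subset L^2$. By the first bound and the Cauchy--Schwarz inequality, $\partial_rEF$ differs from its Taylor polynomial of degree $j$ by $\lesssim\delta^{j+\beta/2}$, and that polynomial has bounded coefficients. Integration proves the third bound and the boundedness of the means.

Multiplication by $\alpha$ raises all the degrees by $J-j$, so (\ref{three}) holds with $J$ in place of $j$ for every family of type $J$. Apply (R2) to $F_i-T_JF_i$ with $x_n=\delta^{J-1+\beta/2}$, and sum the third bound over $i$. \hfill$\square$

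\medskip
Put $\bar\kappa_{rst}=n^{-1}\sum_iE\tilde\ell_{i,rst}$ and $\bar\kappa_{rs,t}=n^{-1}\sum_iE(\tilde\ell_{i,rs}u_{it})$.

\head{Lemma A.3.} We have $n^{-1}\sum_iE\tilde\ell_{i,rs}=-I_{rs}+o_*(1)$ and
\[
\sum_s\bigl(\bar\kappa_{rs,s}+\tfrac12\bar\kappa_{rss}\bigr)=nB_r(0)+o_*(1).
\]

\head{Proof:} Write $\equiv$ for equality up to $o_*(1)$. At a general $\theta$, the score $u_{ir}$ is a combination, with smooth coefficients, of the functions $1$, $\partial_l\rho$ and $z_k\partial_l\rho$ of $z_i(\theta)$. The same holds for $\tilde\ell_{i,r}$ with $\tilde\rho$ in place of $\rho$. Corresponding functions differ by $O(\tau^{\beta/2})$ in $L^2$. Hence
\[
E_\theta\tilde\ell_{i,r}\equiv0,\qquad E_\theta(\tilde\ell_{i,r}u_{is})\equiv E_\theta(\tilde\ell_{i,r}\tilde\ell_{i,s})\equiv E_\theta(u_{ir}u_{is}),
\]
and these relations may be differentiated in $\theta$. Differentiating the first gives $E_\theta\tilde\ell_{i,rs}\equiv-E_\theta(u_{ir}u_{is})$, which proves the first claim. Differentiating this again, and differentiating $E_\theta(\tilde\ell_{i,r}\tilde\ell_{i,s})$, gives
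\[
\bar\kappa_{rst}+\bar\kappa_{rs,t}\equiv\kappa_{rs}^{(t)}/n,\qquad
\bar\kappa_{rt,s}+\bar\kappa_{st,r}+\kappa_{r,s,t}/n\equiv-\kappa_{rs}^{(t)}/n.
\]
In the second relation we replaced the factors $\tilde\ell_{i,r},\tilde\ell_{i,s}$ by scores in $E(\tilde\ell_{i,rt}\tilde\ell_{i,s})$, $E(\tilde\ell_{i,st}\tilde\ell_{i,r})$ and $E(\tilde\ell_{i,r}\tilde\ell_{i,s}u_{it})$. This changes the integrands only on $|z|\le2\tau$. There the even part of the change is $O(|z|^{2a-2})$, so the error is $O(\tau^\beta)$.

Take the indices $(r,s,s)$ in the first relation and $(s,s,r)$ in the second. We obtain
\[
\bar\kappa_{rs,s}+\tfrac12\bar\kappa_{rss}\equiv(2\kappa_{rs}^{(s)}-\kappa_{ss}^{(r)}-\kappa_{r,s,s})/(4n).
\]
Sum over $s$ and compare with (\ref{B}). \hfill$\square$

\medskip
Define
\[
L(h)=\ell(\delta h)-\tilde\ell(0)+\pi(\delta h)-\pi(0),
\]
and let $\tilde L$ be the same with $\tilde\ell(\delta h)$ in place of $\ell(\delta h)$. Put $\Xi=0$ if $q_*=1$, and
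\[
\Xi(h)=-\sum_i(\rho-\tilde\rho)(y_i(\delta h))\quad\mbox{if }q_*=2.
\]
Let $M$ and $M'$ be the maxima of $L$ and $L'=\tilde L+\Xi$ over $|h|\le b$. The function $\rho-\tilde\rho$ is $O(\tau^a)$ and vanishes outside $|z|\le2\tau$. By (R2), $L-\tilde L$ and $\Xi$ are $O_*(\tau^a)$.

\head{Lemma A.4.} $E|M-M'|=o_*(\delta)$.

\head{Proof:} If $q_*=1$, then $\tau^a=\delta^{1+\beta}$ and we are done. Let $q_*=2$, so that $\tau=\delta$. A uniform comparison is now too crude, and we bound the variation of the maximum by polynomial approximation, in the spirit of Yomdin and Comte (2004).

Let $\mathcal N=\{i:|\eps_i|\le\zeta\}$. Its size $N$ is $O_*(1)$, and only these indices contribute to $\Xi$. Write $y_i$ and $z_i$ for the values at $\delta h$. For $i\in\mathcal N$ we have $|z_i-y_i|\le C\delta b\zeta$. Let $L''$ be obtained from $L$ by replacing $\rho(z_i)$ with $\rho(y_i)$ for $i\in\mathcal N$. Then
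\[
|L'-L''|\le CN\tau^{a-1}\delta b\zeta=o_*(\delta),
\]
so it suffices to compare $L$ and $L''$. Condition on $\mathcal N$ and on the errors outside $\mathcal N$. Apart from a common term free of $h$, the two functions are the cases $t=1$ and $t=0$ of
\begin{equation}\label{path}
\Phi(h)-\sum_{i\in\mathcal N}\rho\bigl((1-t)y_i+tz_i\bigr),
\end{equation}
where $\Phi$ is fixed by the conditioning.

We make three approximations, using a large fixed integer $D=D(\eta,a)$.
\begin{itemize}
\item Replace $\Phi$ by its Taylor polynomial of degree $D$. For $i\notin\mathcal N$, the $k$th derivative of $\rho(z_i(\theta))$ is at most $C_k\zeta^{-k}\omega(\eps_i)$. The error is therefore $O(b^{-D-1}\sum_i\omega(\eps_i))$.
\item For $i\in\mathcal N$, replace $A_i$ and $m_i$ by their Taylor polynomials of degree $D$. Each term changes by $O((\delta b)^{aD})$.
\item Put $\tau'=n^{-2/a}$ and replace $\rho(z)$ by $\rho(z)\chi(z/\tau')$. Regard this as a function of $|z|^2$, and replace it by its piecewise Hermite interpolant of degree $2D+1$ at the knots $0$ and $\tau'^2(1+1/b)^l$, $l\ge0$. On $|z|\le1$ the result is $C^1$, has $O(b\log n)$ pieces, and has error $O(n^{-2}+b^{-2D-2})$.
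\end{itemize}
For large $D$, the total error has mean $O(n^{-1})$. Let $M_t$ be the maximum over $h$ of the approximated function (\ref{path}). The Jacobian of $(1-t)y_i+tz_i$ in $\eps_i$ is $I+O(\delta b)$. The envelope theorem therefore gives, almost everywhere,
\begin{equation}\label{Mt}
|\partial_tM_t|\le C\delta b\zeta\sum_{i\in\mathcal N}|\nabla_{\eps_i}M_t|.
\end{equation}

Fix $t$ and all coordinates of the errors except one coordinate $x$ of one $\eps_i$, $i\in\mathcal N$. As $x$ varies subject to $|\eps_i|\le\zeta$, the oscillation of $M_t$ is at most $C\zeta^a$. We use the following result of Pollack and Roy (1993): the sign conditions of $s$ polynomials of bounded degree in $k$ variables have $O(s^k)$ connected components in total.

As a function of $(x,h)$, the approximated criterion has pieces delimited by $O(Nb\log n)$ polynomials. Hence it has $O((Nb\log n)^{p+1})$ pieces. Apply the result again, adding the polynomials of these pieces minus a constant. Every superlevel set in $(x,h)$ then has $O((Nb\log n)^{(p+1)^2})$ components. So does its projection on the $x$-axis, which is a superlevel set of $M_t$. The coarea formula gives
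\[
\int|\partial_xM_t|\,dx\le C\zeta^a(Nb\log n)^{(p+1)^2}.
\]
The errors in $\mathcal N$ are conditionally independent, with densities at most $C\zeta^{-q_i}$. Thus the conditional mean of $|\nabla_{\eps_i}M_t|$ is at most $C\zeta^{a-1}(Nb\log n)^{(p+1)^2}$. By (\ref{Mt}), $E|M_1-M_0|=O_*(\delta^{1+a})$. \hfill$\square$

\subsection*{Decomposition of the likelihood}

From here to the end of the proof of Corollary 3.1, no observation is univariate Laplace.

Suppose that $u\in\mathcal S$ is orthogonal to $\dv v$ for all smooth fields $v$ with compact support off the origin. By (\ref{stein}), $u$ is locally constant off the origin. Its even part is then constant with mean zero, so it vanishes. Its odd part vanishes too, unless $q=1$ and $\rho'$ is constant on $(0,\infty)$. That is the excluded case, and \emph{this is the only place where the exclusion is used}.

In each dimension we can therefore fix a finite-dimensional space $\mathcal V$ of such fields, spanned by even and odd ones, with the following property. The orthogonal projection $\Pi$ of $L^2(f)$ onto $\dv\mathcal V$ satisfies $\|\Pi u\|_2\ge c\|u\|_2$ on $\mathcal S$. Let $\Pi^*$ be the projection onto $\mathcal S+\dv\mathcal V$. Both projections preserve parity. We take $n$ so large that $\tilde\rho=\rho$ near the supports of the fields in $\mathcal V$.

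Choose $v_{ir},v'_{ir}\in\mathcal V$, with bounded coefficients, such that $\dv v_{ir}=\Pi u_{ir}$ and $\dv v'_{ir}=\Pi o_{ir}$. Put $\chi_*=1$ if $q_*=1$, and $\chi_*(z)=\chi(z/\zeta)$ if $q_*=2$. Define the standard sums
\begin{gather*}
U^o_r=\delta\sum_i\tilde o_{ir},\qquad U_r=U^o_r+\delta\sum_ie_{ir},\qquad Z_r=\delta\sum_i(\tilde o_{ir}-\Pi o_{ir}),\\
S_r=\delta\sum_i\dv v_{ir},\qquad X_r=\delta\sum_i\dv(v'_{ir}-\chi_*A_{ir}z).
\end{gather*}
When $q_*=2$, the cutoff $\chi_*$ changes $O_*(1)$ summands, each by a bounded amount. Using this, parity and the definition of $\Pi$, we get
\begin{equation}\label{cov}
\begin{gathered}
U=X+Z+O_*(\delta),\qquad\Cov(U)=I+o_*(1),\qquad\Cov(X,Z)=0,\\
\Lambda:=\Cov(S,U)=\Cov(S)\ge cI,\qquad\Omega:=\Cov(X)\ge cI.
\end{gathered}
\end{equation}

To a statistic $T=\delta\sum_i\dv v_i$ among the $S_r$ and $X_r$, attach the operator $\D_T=\delta\sum_iv_i(\eps_i)\cdot\nabla_{\eps_i}$. By (\ref{stein}),
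\begin{equation}\label{ibp}
E(T\phi)=E(\D_T\phi).
\end{equation}

Let $\ell_i^\circ(\theta)=-\tilde\rho(y_i(\theta))$ and $k_i=\tilde\ell_i-\ell_i^\circ$. The family $\ell_i^\circ$ has type 1. The family $k_i-\log\det A_i$ has type 2. To see this, put $z^t=(1-t)y_i+tz_i$ and write
\[
\tilde\rho(z_i)-\tilde\rho(y_i)=\int_0^1(z_i-y_i)\cdot\nabla\tilde\rho(z^t)\,dt.
\]
Here $z_i-y_i$ is an affine function of $z^t$, with linear part $O(|\theta|)$ and constant part $O(|\theta|^2)$. Define
\[
H^\circ_{rs}=\delta\sum_i\Pi^*\ell^\circ_{i,rs},\qquad H_{rs}=H^\circ_{rs}+\delta\sum_i(k_{i,rs}-Ek_{i,rs}),\qquad\bar k_{rs}=\frac1n\sum_iEk_{i,rs}.
\]
The function $\ell^\circ_{i,rs}$ is even. For a fixed even $w$ in the range of $\Pi^*$,
\[
E(w\,\partial_k\partial_l\tilde\rho)=E\{\partial_l\tilde\rho\,(w\,\partial_k\rho-\partial_kw)\}=O(1).
\]
Hence $\Pi^*\ell^\circ_{i,rs}$ has bounded coefficients, and $H^\circ$ and $H$ are standard sums. By construction,
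\begin{equation}\label{H}
\Cov\Bigl(\delta\sum_iw_i,H_{rs}\Bigr)=\frac1n\sum_iE(w_i\tilde\ell_{i,rs})\qquad\mbox{for }w_i\in\mathcal S+\dv\mathcal V.
\end{equation}
All the fields used in $S$ and $X$ are $O(|z|)$. Therefore (R1) and (\ref{ibp}) give
\begin{equation}\label{DV}
\D_TV=\Cov(T,V)+O_*(\delta)\qquad\mbox{for }V=U,\,X,\,Z,\,H^\circ.
\end{equation}
Finally, put
\begin{align*}
W(h)&=\sum_i\{\ell_i^\circ(\delta h)-\ell_i^\circ(0)\}+\Xi(h)-U^o\cdot h+\tfrac12h^\top(I+\bar k-\delta H^\circ)h,\\
P(h)&=\nabla\pi(0)\cdot h+\tfrac12h^\top Hh+\tfrac16\sum_{r,s,t}\bar\kappa_{rst}h_rh_sh_t.
\end{align*}
The process $W$ is the rough part of the likelihood. It is unchanged when $(\eps,h)$ is replaced by $(-\eps,-h)$, where $\eps=(\eps_1,\ldots,\eps_n)$.

\head{Lemma A.5.} We have $W=o_*(1)$ and
\begin{equation}\label{dec}
L'(h)=U\cdot h-\tfrac12|h|^2+W(h)+\delta P(h)+o_*(\delta).
\end{equation}
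Moreover, $\D_TW=o_*(\delta)$ for every $T$ among the $S_r$ and $X_r$.

\head{Proof:} The first claim follows from Lemma A.2 applied to $\ell_i^\circ$, Lemma A.3, and the bound on $\Xi$.

For (\ref{dec}), apply Lemma A.2 to $k_i-\log\det A_i$, and Taylor's formula to $\log\det A_i$ and $\pi$. The linear coefficient is $k_{i,r}=\tilde e_{ir}$, and $\delta\sum_i(\tilde e_{ir}-e_{ir})=O_*(\delta\tau^a)$. For the cubic coefficient, $Ek_{i,rst}=E\tilde\ell_{i,rst}$ because $\ell^\circ_{i,rst}$ is odd.

For the last claim, note that $\D_T\Xi=0$. Indeed, when $q_*=2$ the fields vanish on $|z|\le\zeta$. Ignore the cutoff $\chi_*$ for the moment, so that $v_i$ is a field in $\mathcal V$ plus a linear field $V_iz$. The function
\[
V_i\eps_i\cdot\nabla\tilde\rho(y_i)=V_iy_i\cdot\nabla\tilde\rho(y_i)+V_id_i\theta\cdot\nabla\tilde\rho(y_i)
\]
is a family of type 1. The contribution of the field in $\mathcal V$ has bounded derivatives in $\theta$. Lemma A.2, Taylor's formula and (\ref{stein}) therefore give
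\[
\D_T\Bigl[\sum_i\{\ell_i^\circ(\delta h)-\ell_i^\circ(0)\}-U^o\cdot h\Bigr]
=\frac\delta{2n}\sum_{i,r,s}E(\ell^\circ_{i,rs}\,\dv v_i)h_rh_s+o_*(\delta).
\]
Since $\dv v_i$ lies in the range of $\Pi^*$, (\ref{DV}) shows that the right side is $\frac\delta2h^\top(\D_TH^\circ)h+o_*(\delta)$. This cancels the last term of $W$.

When $q_*=2$, the cutoff affects only the $O_*(1)$ indices with $|\eps_i|\le2\zeta$. Each of them contributes $O_*(\delta\zeta\tau^{a-1})=o_*(\delta)$ to $\D_T(W-\Xi)$, with or without the cutoff. \hfill$\square$

\medskip
Define
\[
R(\eps,u)=\max_{|h|\le b}\bigl\{W(h)-\tfrac12|h-u|^2\bigr\},
\]
so that $R(-\eps,-u)=R(\eps,u)$. Let $\Delta(\eps,u)$ be a maximizer minus $u$. Comparison with the point of the ball nearest to $u$ gives
\[
|R|\le\sup|W|+\tfrac12(|u|-b)_+^2,\qquad|\Delta|\le2\sup|W|^{1/2}+(|u|-b)_+.
\]
Hence $R$ and $\Delta$ are $o_*(1)$ at any random $u$ with bounded moments of all orders. By the envelope theorem, $\nabla_uR=\Delta$ almost everywhere.

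\head{Lemma A.6.} $E\{S\,R(\eps,U)\}=o_*(\delta)$.

\head{Proof:} Put $R_0=R(\eps,X+Z)$ and $\Delta_0=\Delta(\eps,X+Z)$. By (\ref{cov}), $R(\eps,U)-R_0=o_*(\delta)$. The envelope theorem, (\ref{ibp}), (\ref{DV}) and Lemma A.5 give
\begin{equation}\label{TR}
E(TR_0)=\Cov(T,X+Z)\,E\Delta_0+o_*(\delta)
\end{equation}
for every $T$ among the $S_r$ and $X_r$. It suffices to prove that $E(XR_0)=o_*(\delta)$. For then (\ref{cov}) and (\ref{TR}) give $E\Delta_0=o_*(\delta)$, and (\ref{TR}) with $T=S_r$ gives the lemma.

Let $\xi=\Omega^{-1/2}X$, and let $\D_k$ be the operator attached to $\xi_k$ by linearity. Fix $j$ and put
\[
\Psi(\eps,x)=x_j\,R\bigl(\eps,\Omega^{1/2}x+Z(\eps)\bigr).
\]
Since $Z$ is odd, $\Psi(-\eps,-x)=-\Psi(\eps,x)$. So $E\Psi(\eps,G)=0$ when $G$ is standard normal and independent of $\eps$. We must compare this with $E\Psi(\eps,\xi)=E(\xi_jR_0)$.

We use the Ornstein--Uhlenbeck solution of Stein's equation (Barbour 1990; G\"otze 1991), treating $\eps$ as a parameter. Let
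\[
F_k(\eps,x)=\int_0^{\pi/2}E_G\{G_k\Psi(\eps,x\cos\alpha+G\sin\alpha)\}\,d\alpha.
\]
Then
\[
\Psi(\eps,x)-E_G\Psi(\eps,G)=\sum_k(x_kF_k-\partial_{x_k}F_k).
\]
The function $R+|u|^2/2$ is convex in $u$, so the maximizer is unique for almost every $u$. Consequently $F_k$ is $C^1$ in $x$ and along the fields, and it may be differentiated under the integral. Put $x=\xi$ and apply (\ref{ibp}) to $E\{\xi_kF_k(\eps,\xi)\}$. This gives
\[
E\Psi(\eps,\xi)=\sum_kE\{(\D_kF_k)(\eps,\xi)\}+\sum_{k,l}E\{(\partial_{x_l}F_k)(\eps,\xi)\,(\D_k\xi_l-I_{kl})\},
\]
where in the first sum $\D_k$ acts on the first argument only.

For fixed $x$ we have $\D_k\Psi=x_j\{(\D_kW)(h^*)+\Delta\cdot\D_kZ\}$, where $h^*$ is the maximizer. Here $\D_kW=o_*(\delta)$. Also $\D_kZ=O_*(\delta)$, because $\Cov(X,Z)=0$. The variables $\xi\cos\alpha+G\sin\alpha$ have bounded moments uniformly in $\alpha$, so the first sum is $o_*(\delta)$. In the second sum, $\partial_{x_l}F_k=o_*(1)$ because $R$ and $\Delta$ are $o_*(1)$, and $\D_k\xi_l-I_{kl}=O_*(\delta)$ by (\ref{DV}). So it is $o_*(\delta)$ as well. \hfill$\square$

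\subsection*{Proofs of the main results}

\head{Proof of Theorem 3.1:} By Lemma A.1 and the compactness of $\Theta$, we may replace $\widehat\theta_\pi/\delta$ by a maximizer $\widehat h$ of $L$ over $|h|\le b$. By Lemma A.5, $L=U\cdot h-|h|^2/2+o_*(1)$. Hence $\widehat h=U+o_*(1)$. The same holds for the maximizers of the right side of (\ref{dec}), with or without the term $\delta P$. It follows that
\[
M'=\tfrac12|U|^2+R(\eps,U)+\delta P(U)+o_*(\delta).
\]
The event $|S|>b$ is negligible and $M,M'=O_*(1)$. Lemmas A.4 and A.6 therefore give
\begin{equation}\label{first}
E\{S_j(M-\tfrac12|U|^2)\}=\delta E\{S_jP(U)\}+o_*(\delta).
\end{equation}

We now compute the left side in a second way. The fields defining $S_j$ have fixed compact supports off the origin. On these supports, the original criterion $L$ is smooth in the observation being moved. Write $\D=\D_{S_j}$ and $Q_j=\Cov(S_j,H)$. Taylor's formula, (\ref{stein}) and (\ref{H}) give
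\[
\D L(h)=\D U\cdot h+\tfrac\delta2h^\top Q_jh+O_*(\delta^2).
\]
By (\ref{ibp}) and the envelope theorem, the left side of (\ref{first}) equals
\[
E\{(\D L)(\widehat h)-\D U\cdot U\}=E\{\D U\cdot(\widehat h-U)\}+\tfrac\delta2\tr\,Q_j+o_*(\delta).
\]
Now use (\ref{DV}), $\widehat h-U=o_*(1)$ and $EU=0$. Comparing with (\ref{first}), we find
\begin{equation}\label{second}
(\Lambda E\widehat h)_j=\delta\bigl[E\{S_jP(U)\}-\tfrac12\tr\,Q_j\bigr]+o_*(\delta).
\end{equation}

By (R1), fourth moments of standard sums equal the sum over pairings of their covariances, up to $o_*(1)$. By (\ref{H}) and $\|\tilde o_{it}-o_{it}\|_2=o_*(1)$, we have $\Cov(H_{rs},U_t)=\bar\kappa_{rs,t}+o_*(1)$. Hence
\[
E\{S_jP(U)\}=\tfrac12\tr\,Q_j+\sum_r\Lambda_{jr}\Bigl\{\partial_r\pi(0)+\sum_s(\bar\kappa_{rs,s}+\tfrac12\bar\kappa_{rss})\Bigr\}+o_*(1).
\]
Insert this in (\ref{second}), and use $\Lambda\ge cI$ and Lemma A.3. We get
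\[
\delta E\widehat h=B(0)+n^{-1}\nabla\pi(0)+o_*(n^{-1}).
\]
Taking $\eta$ small enough proves (\ref{main}). The constants depend only on the generators, on the bounds in (C1)--(C3) and on $\pi$, and on the distance from the true value to the boundary. \hfill$\square$

\head{Proof of Corollary 3.1:} By (C1) and Lemma A.1, $nB$ and $KB$ are bounded and Lipschitz on $\Theta$, uniformly in $n$. Thus $EB(\widehat\theta)=B(0)+O_*(\delta^3)$, which settles $\widehat\theta_{BC}$.

Let $\widehat\theta(t)$ maximize $\ell(\vartheta)+t^\top\vartheta$, and let $\varphi(t)$ be the maximum. Then $\varphi$ is convex, and every maximizer is a subgradient. Put $t_0=-K(0)B(0)$. By Theorem 3.1, $\widehat\theta(t_0)$ has bias $O(n^{-1-\gamma})$. By Lemma A.1, outside a negligible event $\widehat\theta_{BR}$ is a subgradient of $\varphi$ at a point within $x=C\delta b$ of $t_0$.

Let $x'=2\sqrt p\,x$, let $\iota_j$ be the coordinate vectors, and put
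\[
V=\sum_j\{\widehat\theta_j(t_0+x'\iota_j)-\widehat\theta_j(t_0-x'\iota_j)\}\ge0.
\]
The function $\varphi(t)-\varphi(t_0)-\widehat\theta(t_0)^\top(t-t_0)$ is convex and nonnegative. It is at most $x'V$ at the points $t_0\pm x'\iota_j$, hence also on the ball of radius $2x$ about $t_0$. Its subgradients on the ball of radius $x$ are therefore bounded by $2\sqrt p\,V$. So $|\widehat\theta_{BR}-\widehat\theta(t_0)|\le2\sqrt p\,V$ outside a negligible event. Theorem 3.1, applied to the $2p$ nonrandom linear penalties in $V$, gives $EV=O(x/n+n^{-1-\gamma})$. \hfill$\square$

\head{Proof of Theorem 3.2:} Let $\eps_{(k)}$ denote the order statistics of $m$ Laplace variables. Then
\[
E(\eps_{(k+1)}-\eps_{(k)})=(m+1)^{-1}E\{1/\min(V,1-V)\},\qquad V\sim\mathrm{Beta}(k+1,m-k+1).
\]
Also $E\eps_{(k)}=-E\eps_{(m+1-k)}$. Summing spacings gives, uniformly for $|2k-m|\le4\log m$,
\begin{equation}\label{os}
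mE\eps_{(k)}=(2k-m-1)\{1+o(1)\}.
\end{equation}

(i) Here $K=n$ and $\kappa_{1,1,1}=E(|\eps_1|-1)^3=2$, which gives $B$. Let $m=n-1$ and $t=|\eps_1|-1$. The log-likelihood is strictly concave. Between the order statistics $\eps_{(k)}$ and $\eps_{(k+1)}$ of $Y_2,\ldots,Y_n$, its slope is $m-2k+|\eps_1|e^{-\theta}-1$.

By Lemma A.1, outside an event of probability $O(n^{-3})$ we have $|\widehat\theta|\le n^{-1/4}$ and $|\eps_1|\le3\log n$. Then
\[
\eps_{(k_-)}\le\widehat\theta\le\eps_{(k_+)},\qquad k_\pm=\lceil(m+t\pm n^{-1/5})/2\rceil.
\]
The indices $k_\pm$ are independent of the order statistics, and $t$ has a continuous distribution with an exponential tail. By (\ref{os}) and dominated convergence,
\[
nE\widehat\theta=E\{2\lceil(m+t)/2\rceil-m-1\}+o(1).
\]
For even $m$ the expectation is $2\sum_{j\ge0}P(t>2j)-1=1/\sinh1-1$. For odd $m$ it is $2\sum_{j\ge0}P(t>2j+1)=2/(e^2-1)$.

(ii) Here $K=n/\theta^2$ and $\kappa_{1,1,1}=0$, so $B=\theta/(2n)$. In terms of $\mu=\log\vartheta$, the criterion in (\ref{BR}) is $-\sum_i|Y_i-\mu|-e^\mu/(2\check\theta)$. The slope of the last term lies in $(-1,0)$ throughout the parameter space. So $\log\widehat\theta_{BR}$ is $T=\eps_{(\lceil n/2\rceil)}$, truncated to $\log\Theta$, and truncation occurs only on a negligible event. The usual moment bounds for central order statistics give $nET^2\to1$ and $E|T|^3=O(n^{-3/2})$. The bias is therefore $ET+1/(2n)+o(n^{-1})$. By (\ref{os}), $nET$ is $0$ for odd $n$ and tends to $-1$ for even $n$. \hfill$\square$

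\head{Proof of Theorem 3.3:} Let $a=2\lambda$ and $\mathcal I=E\rho'(\eps)^2$, so that $B(1)=1/(2n\mathcal I)$. The function $\sum_i|Y_i-\mu|^a$ is minimized over $\mathbb R$ at an observation. Let $T$ be the minimizing observation with the smallest index. It is odd and translation equivariant. Subadditivity gives $n|T|^a\le2\sum_i|Y_i|^a$. So $T$ has bounded moments, and for large $C$ we may take $\widehat\theta=e^T$ outside a negligible event. By symmetry and $\cosh T-1\ge T^2/2$,
\[
E\widehat\theta-1\ge\tfrac12ET^2-O(n^{-3}).
\]
Put $\Delta=T-\sum_i\rho'(Y_i)/(n\mathcal I)$. Since $T$ is unbiased for the location, the Cram\'er--Rao identity gives $ET^2=1/(n\mathcal I)+E\Delta^2$.

We bound $E\Delta^2$ by the argument of Chapman and Robbins (1951). The likelihood ratio between the locations $\delta$ and $0$ has bounded second moment. Indeed, $\rho(\eps-\delta)-\rho(\eps)$ is bounded and has $L^2$ norm $O(\delta)$. Put $\psi(x)=E\rho'(\eps+x)$. The Cauchy--Schwarz inequality gives
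\[
E\Delta^2\ge c\{\delta-\psi(\delta)/\mathcal I\}^2.
\]
Let $w=\rho'f$. The derivative $\psi'(x)=\int\rho'(z+x)w(z)\,dz$ is even, so
\[
\mathcal I-\psi'(x)=\frac12\int\{\rho'(z+x)-\rho'(z)\}\{w(z+x)-w(z)\}\,dz.
\]
Substitute $z=xy$, and use $|w(z)|\le C|z|^{a-1}$ and $|w'(z)|\le C|z|^{a-2}$. By dominated convergence, as $x\downarrow0$ the right side is asymptotic to
\[
\tfrac12f(0)\,x^{2a-1}\int\{\rho'(y+1)-\rho'(y)\}^2dy,
\]
where the integral is finite and positive. Hence $\mathcal I\delta-\psi(\delta)\ge c\delta^{2a}$, and $E\Delta^2\ge c\delta^{4a}=cn^{-4\lambda}$. \hfill$\square$

\section*{References}
{\small
\begin{list}{}{\leftmargin1.5em\itemindent-1.5em\itemsep0pt}
\item Barbour, A. D. (1990). Stein's method for diffusion approximations. {\it Probab. Theory Related Fields} 84, 297--322.
\item Chapman, D. G. and Robbins, H. (1951). Minimum variance estimation without regularity assumptions. {\it Ann. Math. Statist.} 22, 581--586.
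\item Chiang, H. D. and Wu, W. B. (2026). Bias correction and inference for panel quantile regression. arXiv:2610.36443.
\item Cox, D. R. and Snell, E. J. (1968). A general definition of residuals. {\it J. R. Stat. Soc. B} 30, 248--275.
\item Daniels, H. E. (1961). The asymptotic efficiency of a maximum likelihood estimator. {\it Proc. Fourth Berkeley Symp.} 1, 151--163.
\item Firth, D. (1993). Bias reduction of maximum likelihood estimates. {\it Biometrika} 80, 27--38.
\item Franguridi, G., Gafarov, B. and W\"uthrich, K. (2020). Bias correction for quantile regression estimators. arXiv:2011.03073.
\item G\"otze, F. (1991). On the rate of convergence in the multivariate CLT. {\it Ann. Probab.} 19, 724--739.
\item Ibragimov, I. A. and Has'minskii, R. Z. (1981). {\it Statistical Estimation: Asymptotic Theory}. Springer.
\item Lai, P. Y. and Lee, S. M. S. (2008). Ratewise efficient estimation of regression coefficients based on $L_p$ procedures. {\it Statist. Sinica} 18, 1619--1640.
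\item Lee, T.-H., Ullah, A. and Wang, H. (2018). The second-order bias of quantile estimators. {\it Econom. Lett.} 173, 143--147.
\item Lemonte, A. J. and Patriota, A. G. (2011). Multivariate elliptical models with general parameterization. {\it Stat. Methodol.} 8, 389--400.
\item Melo, T. F. N., Ferrari, S. L. P. and Patriota, A. G. (2015). Improved estimation in a general multivariate elliptical model. arXiv:1508.05994.
\item Patriota, A. G. and Lemonte, A. J. (2009). Bias correction in a multivariate normal regression model with general parameterization. {\it Statist. Probab. Lett.} 79, 1655--1662.
\item Phillips, P. C. B. (1991). A shortcut to LAD estimator asymptotics. {\it Econometric Theory} 7, 450--463.
\item Pollack, R. and Roy, M.-F. (1993). On the number of cells defined by a set of polynomials. {\it C. R. Acad. Sci. Paris} 316, 573--577.
\item Prakasa Rao, B. L. S. (1968). Estimation of the location of the cusp of a continuous density. {\it Ann. Math. Statist.} 39, 76--87.
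\item Stein, C. (1981). Estimation of the mean of a multivariate normal distribution. {\it Ann. Statist.} 9, 1135--1151.
\item Yomdin, Y. and Comte, G. (2004). {\it Tame Geometry with Application in Smooth Analysis}. Springer.
\end{list}}

\end{document}
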